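# Frank-Wolfe over Factorized Matrix Norms: A Power Method for Arbitrary Pairs of Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Two norms on $\mathbb R^m$ and $\mathbb R^n$ define a factorized matrix domain, the convex hull of the outer products of their unit balls. A Frank-Wolfe step on this domain maximizes a bilinear form. The power method does this for Euclidean norms, but the problem is NP-hard in general. We prove that for *every* pair of norms, polylogarithmically many matrix-vector products solve it within a factor arbitrarily close to $T_1T_2$, the product of the Gaussian type-2 constants. This bound counts products only. Conversely, for every norm used on both sides, polylogarithmically many products cannot give a factor below its type-2 constant, up to logarithms.

For smooth norms with accessible, Lipschitz Hessians, the method is also computationally efficient. Its factor is then arbitrarily close to the geometric mean of the two smoothness constants, which we prove optimal under oracle access. Frank-Wolfe with these steps has the usual $O(1/k)$ rate, with iterates in the domain enlarged by the approximation factor. As an application, we solve the semidefinite relaxation of the noncommutative Grothendieck problem to any fixed relative accuracy, in nearly linear time for dense inputs.

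## 1. Introduction

We study convex optimization over factorized matrix domains,

$$\min_{X\in\mathcal D} f(X),\qquad \mathcal D:=\operatorname{conv}\{uv^\top : \|u\|_{(1)}\le1,\ \|v\|_{(2)}\le 1\},\tag{1}$$

where $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ are norms on $\mathbb R^m$ and $\mathbb R^n$. Jaggi (2013, Section 4.3) proposed such domains, and their versions with $r$-column factors, as a general framework for low-rank Frank-Wolfe methods. With $G=-\nabla f(X)$, each step has to find an atom attaining

$$\Omega^*(G):=\max\{u^\top Gv : \|u\|_{(1)}\le1,\ \|v\|_{(2)}\le1\}.\tag{2}$$

For Euclidean factors, $\mathcal D$ is the trace-norm ball. Logarithmically many products with $G$ and $G^\top$ then solve (2) to any fixed accuracy (Kuczyński & Woźniakowski, 1992). For other factors, Jaggi pointed out that (2) can be NP-hard even when both unit balls are simple. A multiplicative approximation is still useful, provided that the domain may be enlarged by the same factor.

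> **Algorithm 1** Frank-Wolfe with Steps of Quality $\alpha\ge1$
>
> Let $X^{(0)}:=0$. For $k=0,1,\dots$:
> 1. For $G:=-\nabla f(X^{(k)})$, find an atom $uv^\top$ with $u^\top Gv\ge\Omega^*(G)/\alpha$.
> 2. Update $X^{(k+1)}:=(1-\gamma)X^{(k)}+\gamma\,\alpha uv^\top$, where $\gamma:=\frac2{k+2}$.

The scalability of the framework therefore depends on one question. For which norms can a good atom be found with as few products as in the Euclidean case, up to logarithms?

**Contributions.** When both factors carry the same norm, we answer this question for all norms. A polylogarithmic factor is attainable with polylogarithmically many products *if and only if* the type-2 constant of the norm is polylogarithmic (Theorems 1 and 4). The upper bound also holds for two different norms. In both statements the norms are known, and computation that does not involve $G$ is free.

For smooth norms, we give an explicit method that uses only gradients and Hessian-vector products of the squared norms (Theorem 2). Its approximation factor is optimal, constant included, among methods with subexponentially many queries to the norms (Theorem 5). With $r$-column factors, it solves the noncommutative Grothendieck relaxation on $d\times d$ matrices to fixed relative accuracy in time $\tilde O(N+d^{3.5})$. Here $N=O(d^4)$ is the number of non-zero coefficients (Theorem 6).

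**History and Related Work.** Nonlinear power iterations for $\ell_p$-norms go back to Boyd (1974), with global guarantees for non-negative matrices (Bhaskara & Vijayaraghavan, 2011). For signed matrices, constant factors come from semidefinite relaxations designed for particular norms (Nesterov, 1998; Alon & Naor, 2006; Naor et al., 2014). For diagonal constraints, Arora & Kale (2007) and Lee & Padmanabhan (2020) solve such relaxations in nearly linear time with additive error.

The closest work is that of Bhattiprolu et al. (2021), who related type 2 to polynomial-time quadratic maximization over general norms. Their algorithm uses the ellipsoid method and needs an additional separation oracle for a set of covariance matrices. They also show that type 2 alone does not ensure tractability in their setting. We show that it does ensure a small number of products. We know of no earlier polylogarithmic bound of this kind for general type-2 norms, or for general smooth norms.

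Several ingredients are classical. Factorization through Hilbert space under type 2 is due to Kwapień (1972) and Maurey (1974). Second derivatives at a maximizer were used as certificates by Haagerup (1985) and Mei et al. (2017). Our entropy argument is a matrix version of the conditioning arguments of Montanari (2008) and Raghavendra & Tan (2012). Frank-Wolfe with multiplicative errors on factorized domains was analyzed by Bach (2013). Our lower bounds adapt planted Gaussian matrices (Simchowitz et al., 2018) and hidden long directions (Brieden et al., 2001).

## 2. Type, Smoothness and Certificates

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|W|_Y^2:=\operatorname{tr}W^\top YW$, and $\psi_i:=\|\cdot\|_{(i)}^2$. A *product* is one evaluation of $Gv$ or $G^\top u$. Running times count real arithmetic operations.

The *type-2 constant* of a norm is the smallest $T$ such that

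$$\mathbb E\Big\|\sum_jg_jh_j\Big\|^2\le T^2\sum_j\|h_j\|^2$$

for all finite families of vectors $h_j$, where the $g_j$ are independent standard Gaussians. The *smoothness constant* is the smallest $S$ such that

$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2S\|h\|^2\qquad\text{for all }x,h.$$

If $\psi=\|\cdot\|^2$ is $C^2$ away from zero, this is equivalent to $\frac12h^\top\nabla^2\psi(x)h\le S\psi(h)$. Adding the terms $g_jh_j$ one at a time shows that $T^2\le S$.

Suppose that $Y_1,Y_2\succ0$ satisfy $h^\top Y_ih\le\beta_i\psi_i(h)$ for all $h$. Then

$$\Omega^*(G)\le\sqrt{\beta_1\beta_2}\;\big\|Y_1^{-1/2}GY_2^{-1/2}\big\|_{op}.\tag{3}$$

Thus a pair of Euclidean metrics certifies an upper bound on (2). The factorization theorem of Kwapień and Maurey gives a certificate that is tight within $T_1T_2$. Such a certificate depends on $G$ and may have full rank. The difficulty is to find suitable metrics while seeing $G$ on only a few vectors.

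## 3. A Power Method for Factorized Domains

Algorithm 2 runs the ordinary power method in the current metrics. It then replaces each resulting vector by a nearby vector of small factor norm. If this replacement is cheap, it has found a good atom. Otherwise it enlarges the metrics, which improves the certificate (3).

We state the method for norms on $\mathbb R^{m\times r}$ and $\mathbb R^{n\times r}$. Until Section 4.2, only $r=1$ is needed.

> **Algorithm 2** Power Method with Adaptive Metrics, for Accuracy $\eta\in(0,1)$
>
> Let $\tau:=\eta/9$ and $\theta:=\tau^2$. Let $p$ be the least even integer with $p\ge\ln(m+n)/\tau$.
> Let $Y_1:=I$, $Y_2:=I$ and $s:=1$. In each round:
> 1. Draw a standard Gaussian $\Gamma\in\mathbb R^{n\times r}$, and compute
> $x_2:=(Y_2^{-1}G^\top Y_1^{-1}G)^{p/2}\,Y_2^{-1/2}\Gamma$ and $x_1:=Y_1^{-1}Gx_2$.
> 2. For $i=1,2$, let $w_i:=\arg\min_w\ \theta s\,\psi_i(w)+|x_i-w|_{Y_i}^2$.
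> 3. Record the atom $w_1w_2^\top/(\|w_1\|_{(1)}\|w_2\|_{(2)})$.
> 4. Obtain $Q_1,Q_2\succeq0$ from an *update rule*.
> 5. Update $Y_i:=Y_i+\frac{\theta s}{2p}(Q_i+\tau I)$, and then $s:=(1+\frac\theta{2p})s$.
>
> Return the recorded atom having the largest inner product with $G$.

**Update Rules.** Fix one side and drop its index. An update rule sees $Y$, $s$ and $\ell$ independent samples generated as in step 1, the first being $x$ itself. Define

$$e(x):=\min_w\ \theta s\,\psi(w)+|x-w|_Y^2,\qquad Z(Q):=I-\big(I+\theta s\,Y^{-1/2}QY^{-1/2}\big)^{-1}.$$

The rule has *error* $\xi$ if

$$\mathbb E\langle P,Z(Q)\rangle\ \ge\ \mathbb E\,e(x)-\xi\operatorname{tr}P\tag{4}$$

whenever the columns of $Y^{1/2}x$ are independent $\mathcal N(0,P/r)$ vectors, for any non-zero $P\succeq0$.

The left side of (4) measures progress against the whole covariance $P$. A few samples cannot in general estimate $P$, but they turn out to suffice for (4).

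**Arbitrary Norms.** Throughout, $\eta\in(0,1)$ and $\delta\in(0,\frac12]$.

**Theorem 1** (Arbitrary Norms)**.** *For any two norms with type-2 constants $T_1,T_2$, there is a randomized algorithm that uses $O(\eta^{-11}\log^4(m+n)\log\frac1\delta)$ products and, for every $G$, returns with probability at least $1-\delta$ an atom satisfying*

$$u^\top Gv\ge\frac{1-\eta}{T_1T_2}\,\Omega^*(G).$$

*No bound is claimed on its remaining computation.*

The proof is given in Appendices A and B. Its main idea is as follows. Under any prior on $P$, the entropy of the posterior mean can fall by only $O(\log n)$ in total. So, after a few samples, a further sample barely changes this mean. That sample then behaves like a Gaussian of known covariance, to which the type inequality applies.

**Smooth Norms.** For a smooth norm, a single sample suffices and the rule is explicit. The *Hessian rule* returns

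$$Q(w):=\frac1{2r}\sum_{j=1}^r\nabla^2_{jj}\psi(w),\tag{5}$$

where $w$ comes from step 2 and $\nabla^2_{jj}$ is the Hessian with respect to column $j$.

Call a norm *$(\kappa,\Lambda)$-regular* if $\psi\ge|\cdot|^2$, if $\psi$ is $C^2$ away from zero with $\frac12\nabla^2\psi\preceq\kappa I$, and if $\nabla^2\psi$ is $\Lambda$-Lipschitz on the Euclidean unit sphere, where $\Lambda\ge1$. The notation $\tilde O$ hides factors polynomial in $1/\eta$ and $\log(mn\kappa\Lambda/\delta)$.

**Theorem 2** (Smooth Norms)**.** *Let both norms be $(\kappa,\Lambda)$-regular, with smoothness constants $S_1,S_2$. Repeated runs of Algorithm 2 with the Hessian rule return, with probability at least $1-\delta$, an atom satisfying*

$$u^\top Gv\ge\frac{1-\eta}{\sqrt{S_1S_2}}\,\Omega^*(G).$$

*They use $O(\eta^{-5}\log^2(m+n)\log(2\kappa)\log\frac1\delta)$ products. The remaining work consists of $\tilde O(\sqrt\kappa)$ vector operations and evaluations of values, gradients and Hessian-vector products of the $\psi_i$.*

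The proof, in Appendices B and C, obtains (4) with $\xi=0$ from Gaussian integration by parts. We have not optimized the powers of $\eta$ in either theorem.

**Convergence of Frank-Wolfe.** Let $f$ be convex and differentiable on $\alpha\mathcal D$. Let $C_f$ be its curvature constant there, that is, the least constant such that

$$f(X+\gamma(X'-X))\le f(X)+\gamma\langle\nabla f(X),X'-X\rangle+\tfrac{\gamma^2}2C_f$$

for all $X,X'\in\alpha\mathcal D$ and $\gamma\in[0,1]$.

**Corollary 3.** *Run $K$ steps of Algorithm 1, using Theorem 1 with $\alpha=T_1T_2/(1-\eta)$ or Theorem 2 with $\alpha=\sqrt{S_1S_2}/(1-\eta)$. Then $X^{(K)}$ lies in $\alpha\mathcal D$ and has rank at most $K$. With probability at least $1-K\delta$,*

$$f(X^{(K)})\le\min_{\mathcal D}f+\frac{2C_f}{K+2}.$$

*Proof.* Let $h_k:=f(X^{(k)})-\min_{\mathcal D}f$. If step $k$ succeeds, convexity gives $\langle\nabla f(X^{(k)}),X^{(k)}-\alpha uv^\top\rangle\ge h_k$. Hence $h_{k+1}\le(1-\gamma)h_k+\gamma^2C_f/2$. This gives $h_1\le C_f/2$, and inductively $h_{k+1}\le2C_f\frac{k+1}{(k+2)^2}\le\frac{2C_f}{k+3}$. □

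**Optimality in Terms of Products.** The next bound holds for each individual norm, even if the algorithm is designed for that norm.

**Theorem 4** (Type 2 Is Necessary)**.** *Let both factors carry the same norm on $\mathbb R^n$, with type-2 constant $T$. Suppose that a randomized algorithm uses at most $q\ge1$ products and, for every $G$, returns with probability at least $2/3$ a matrix $X\in\mathcal D$ with $\langle G,X\rangle\ge\Omega^*(G)/\alpha$. Then, for a universal $c>0$,*

$$\alpha\ge\frac{c\,T}{\sqrt q\,\log^2(2n)}.$$

The best factor attainable with polylogarithmically many products therefore lies between $T/\operatorname{polylog}n$ and $T^2/(1-\eta)$. We do not determine its position within this range.

**Optimality in Terms of Access to the Norms.** If the norms are available only through oracles, smoothness takes the place of type, and the factor in Theorem 2 is sharp.

**Theorem 5** (Sharpness of the Factor)**.** *Fix $S_1,S_2\ge1$ and $\eta>0$. There is $c>0$ such that the following holds for large $n$ and $G=I_n$. Consider any randomized algorithm making at most $e^{cn}$ queries for values, gradients or Hessians of the $\psi_i$, or for linear maximizers over the unit balls. Then there are two norms, $C^\infty$ away from zero and with smoothness constants at most $S_1,S_2$, on which it fails with probability at least $0.9$ to return feasible $u,v$ with*

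$$u^\top Gv>\frac{1+\eta}{\sqrt{S_1S_2}}\,\Omega^*(G).$$

Both lower bounds are proved in Appendix D. The norms in Theorem 5 can be taken arbitrarily close to Hilbert norms, so that their type constants are close to one. Knowledge of the norms is thus essential in Theorem 1.

## 4. Optimizing over Factorized Domains

### 4.1. Rank-One Atoms

For $a\ge2$, the $\ell_a$-norm and the Schatten $a$-norm have smoothness constant at most $a-1$ (Ball et al., 1994). Taking $a$ logarithmic in the dimension approximates the $\ell_\infty$-norm and the operator norm within a constant. For $a<2$, the unit vectors show that $\ell_a$ has $T=\Omega(n^{1/a-1/2})$. Table 1 lists the consequences.

| Norm on both factors | Factor with polylog products | Time per step |
|---|---|---|
| $\ell_a$ on $\mathbb R^n$, fixed even $a$ | $(a-1)/(1-\eta)$ | $\tilde O(N+n^{1.5})$ |
| $\ell_\infty$ on $\mathbb R^n$ | $O(\log n)$ | $\tilde O(N+n^{1.5})$ |
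| Schatten $a$ on $\mathbb R^{d\times d}$, fixed even $a$ | $(a-1)/(1-\eta)$ | $\tilde O(N+d^{3.5})$ |
| Operator norm on $\mathbb R^{d\times d}$ | $O(\log d)$ | $\tilde O(N+d^{3.5})$ |
| Any quotient of a subspace of the operator norm | $O(\log d)$ | not bounded here |
| $\ell_a$ on $\mathbb R^n$, $1\le a<2$ | at least $n^{1/a-1/2}/\operatorname{polylog}n$ | – |

*Table 1. Frank-Wolfe steps on factorized domains, where $N$ is the number of non-zero entries of $G$. The times use $\kappa=O(an)$ for vectors and $\kappa=O(ad)$ for matrices. The fifth row follows from Theorem 1, since type does not increase under subspaces and quotients.*

For several of these norms, semidefinite programming gives better factors at a higher cost. We next show how factors with several columns can recover the semidefinite value.

### 4.2. The Noncommutative Grothendieck Problem

Let $G$ be a real-bilinear form on pairs of real or complex $d\times d$ matrices, with $N$ non-zero coefficients. Maximizing $G$ over orthogonal or unitary matrices has applications to robust PCA and to Procrustes problems (Naor et al., 2014). Its semidefinite relaxation is

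$$\operatorname{SDP}(G):=\max\sum_kG(U_k,V_k)\quad\text{s.t.}\quad\sum_kU_kU_k^*,\ \sum_kU_k^*U_k,\ \sum_kV_kV_k^*,\ \sum_kV_k^*V_k\ \preceq I,$$

where the maximum runs over finite families. As a standard semidefinite program, it has a matrix variable of order $\Theta(d^2)$ and $\Theta(d^2)$ constraints.

**Theorem 6.** *With probability at least $1-\delta$, one can compute feasible families of $O(\eta^{-2}\log 2d)$ matrices with value at least $(1-\eta)\operatorname{SDP}(G)$, using $\tilde O(1)$ products and time $\tilde O(N+d^{3.5})$.*

The proof is in Appendix E. For dense inputs and fixed $\eta$, the time is nearly linear in the input size $d^4$. The theorem also provides low-rank Frank-Wolfe steps for any smooth convex objective over this relaxation. The proof of Corollary 3 applies to them with $\alpha=1/(1-\eta)$.

## A. Convergence of the Power Method

Theorems 1, 2 and 6 all rest on the following lemma. We may assume that $G\ne0$.

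**Lemma 7.** *Suppose that both update rules have error at most $\tau^3$. Let $U,V$ be matrices with the same number of columns and $|U|,|V|\le1$, such that*

$$\operatorname{tr}U^\top Q_1U\le1,\qquad\operatorname{tr}V^\top Q_2V\le1$$

*for all possible outputs $Q_1,Q_2$ of the rules. Suppose that $\rho:=\langle G,UV^\top\rangle\ge\|G\|_{op}/R$, where $R\ge1$. Then the expected number of rounds until Algorithm 2 records an atom of value at least $(1-8\tau)\rho$ is at most $(6+2p\ln 2R)/\tau^3$.*

*Proof.* Let $B:=Y_1^{-1/2}GY_2^{-1/2}$, and let $\lambda:=\|B\|_{2p}$ be its Schatten $2p$-norm. Step 5 maintains $|U|_{Y_1}^2,|V|_{Y_2}^2\le(1+\tau)s$. Hence $\rho\le(1+\tau)\lambda s$, and the potential

$$\Phi:=\ln\frac{(1+\tau)\lambda s}{\rho}$$

is always non-negative. Initially $\lambda\le e^{\tau/2}\|G\|_{op}$, so $\Phi\le\ln2R$.

*Change of the potential.* Condition on the past. The matrices

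$$P_1:=(BB^\top)^p/\lambda^{2p},\qquad P_2:=(B^\top B)^p/\lambda^{2p}$$

have trace one. Put $A_i:=\theta sY_i^{-1/2}(Q_i+\tau I)Y_i^{-1/2}$ and $C_i:=(I+A_i/2p)^{-1/2}$. After the update, $B$ has the singular values of $C_1BC_2$.

Let $B=O_1\Sigma O_2^\top$ be a thin singular value decomposition. Hölder's inequality gives $\lambda^+\le\prod_i\|C_iO_i\Sigma^{1/2}\|_{4p}$. The Lieb-Thirring inequality states that $\operatorname{tr}(CMC)^{k}\le\operatorname{tr}M^{k}C^{2k}$ for $C,M\succeq0$ and $k\ge1$. With $k=2p$ it yields

$$\|C_iO_i\Sigma^{1/2}\|_{4p}^{4p}\le\lambda^{2p}\langle P_i,C_i^{4p}\rangle.$$

By Bernoulli's inequality, $C_i^{4p}\preceq(I+A_i)^{-1}\preceq I-Z(Q_i)$. Therefore

$$\Phi^+-\Phi\le\frac1{2p}\Big(\theta-\frac12\sum_i\langle P_i,Z(Q_i)\rangle\Big).\tag{6}$$

*Normalization.* The map $x_i\mapsto w_i$ is positively homogeneous, and so are both sides of (4). For the analysis we may therefore divide $x_2,w_2$ by $\sqrt r\lambda^p$, and $x_1,w_1$ by $\sqrt r\lambda^{p+1}$.

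Write $\hat x_i:=Y_i^{1/2}x_i$ and $\hat w_i:=Y_i^{1/2}w_i$. Then $\hat x_1=B\hat x_2/\lambda$. The columns of $\hat x_2$ have covariance $P_2/r$. Those of $\hat x_1$ have covariance $P_1'/r$, where

$$P_1':=(BB^\top)^{p+1}/\lambda^{2p+2}\preceq P_1,\qquad\operatorname{tr}P_1'\ge(m+n)^{-1/p}\ge1-\tau.$$

The trace bound is Hölder's inequality for the singular values.

Let $\bar e:=\frac12\sum_i\mathbb E\,e_i(x_i)$, and call the round *good* if $\bar e\le(1+2\tau)\theta$. This event is determined by the past. By (6), $\Phi$ never rises by more than $\theta/2p$. By (4) and $\tau^3=\tau\theta$, it falls in expectation by at least $\tau\theta/2p$ in every round that is not good.

*Good rounds.* The proximal map is non-expansive and fixes zero, so $|\hat w_i|\le|\hat x_i|$. Also $|\hat x_i-\hat w_i|^2\le e_i(x_i)$ and $\mathbb E|\hat x_i|^2\le1$. In a good round, Cauchy-Schwarz gives

$$\frac{\mathbb E\langle\hat w_1,B\hat w_2\rangle}\lambda\ge\mathbb E|\hat x_1|^2-\sum_i\sqrt{\mathbb E\,e_i(x_i)}\ge1-\tau-2\sqrt{\bar e}\ge1-4\tau.$$

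Since $\theta s\,\psi_i(w_i)\le e_i(x_i)$, we also have $s\,\mathbb E\|w_1\|_{(1)}\|w_2\|_{(2)}\le\bar e/\theta\le1+2\tau$. Thus

$$D:=\langle\hat w_1,B\hat w_2\rangle/\lambda-(1-7\tau)\,s\,\|w_1\|_{(1)}\|w_2\|_{(2)}$$

has mean at least $\tau$. Moreover $D\le|\hat x_2|^2$ and $\mathbb E|\hat x_2|^4\le3$. By Cauchy-Schwarz, $\Pr[D>0]\ge\tau^2/3$. When $D>0$, the recorded atom has value at least $(1-7\tau)\lambda s\ge(1-8\tau)\rho$.

*Counting.* Stop at the first success or after $t$ rounds, whichever comes first. Let $n_g$ and $n_b$ be the expected numbers of good and other rounds performed. The probability of success is at least $\tau^2n_g/3$, so $n_g\le3/\tau^2$. Since $\Phi\ge0$,

$$0\le\ln2R+\frac\theta{2p}(n_g-\tau n_b).$$

It follows that $n_g+n_b\le(6+2p\ln2R)/\tau^3$. Now let $t\to\infty$. □

By Markov's inequality, $O(p\,\tau^{-3}\log2R)$ rounds succeed with probability at least $0.9$. Keeping the best of $O(\log\frac1\delta)$ independent runs gives failure probability at most $\delta$. Each round uses $O(pr\ell)$ products.

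## B. The Update Rules

We consider one side, of dimension $n$, in the coordinates $\hat x=Y^{1/2}x$, and drop the hats. Put $\varphi(w):=\theta s\,\psi(Y^{-1/2}w)$. Then

$$e(x)=\min_w\ \varphi(w)+|x-w|^2 .$$

This Moreau envelope is convex and has a Lipschitz gradient. It satisfies $0\le e(x)\le|x|^2$, and $0\preceq\frac12\nabla^2e\preceq I$ almost everywhere. We write $\zeta(A):=I-(I+A)^{-1}$, so that $Z(Q)=\zeta(\theta sY^{-1/2}QY^{-1/2})$.

**Lemma 8.** *If $\psi$ is $C^2$ away from zero, then the Hessian rule has error $0$.*

*Proof.* The minimizer satisfies $x-w=\frac12\nabla\varphi(w)$. Euler's identity gives $\varphi(w)=\langle w,x-w\rangle$, and hence $e(x)=\langle x,x-w\rangle$.

For $x\ne0$ we have $w\ne0$, and the Lipschitz map $x\mapsto w$ has derivative $(I+H)^{-1}$, where $H:=\frac12\nabla^2\varphi(w)$. Let $\Pi$ take the average of the $r$ diagonal blocks of an $nr\times nr$ matrix. Gaussian integration by parts gives

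$$\mathbb E\,e(x)=\mathbb E\big\langle P,\ I-\Pi\big((I+H)^{-1}\big)\big\rangle.$$

For $M\succ0$ and all $h,y$, we have $h^\top(M^{-1})_{jj}h\ge2h^\top y-y^\top M_{jj}y$. Averaging over $j$ and maximizing over $y$ shows that $\Pi(M^{-1})\succeq\Pi(M)^{-1}$. Therefore $\mathbb E\,e(x)\le\mathbb E\langle P,\zeta(\Pi H)\rangle$. By (5), $\zeta(\Pi H)$ is the matrix $Z(Q)$ of the Hessian rule. □

Now let $r=1$, and let the norm be arbitrary, with type-2 constant $T$. Define the compact convex set

$$\mathcal A:=\{A\succeq0:\ h^\top Ah\le T^2\varphi(h)\text{ for all }h\}.$$

Choosing $A\in\mathcal A$ is the same as choosing $Q\succeq0$ with $h^\top Qh\le T^2\psi(h)$ for all $h$. We first treat a known covariance, by the argument of Kwapień and Maurey.

**Lemma 9.** *For $\Sigma\succeq0$ and a standard Gaussian $g$, we have $\max_{A\in\mathcal A}\langle\Sigma,\zeta(A)\rangle\ge\mathbb E\,e(\Sigma^{1/2}g)$.*

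*Proof.* Let $\mathcal C$ consist of the symmetric matrices $M$ such that $M\preceq\sum_jh_jh_j^\top$ for some family with $\sum_j\varphi(h_j)\le1$. This set is closed, convex and contains zero. Its polar is $\mathcal A/T^2$.

For a matrix $W\ne0$, put $a(W):=\max_{A\in\mathcal A}\langle A,WW^\top\rangle$. By the bipolar theorem, $T^2WW^\top/a(W)\in\mathcal C$. Gaussian averages of convex functions increase with the covariance. With the corresponding family $h_j$, the type inequality therefore gives

$$\mathbb E\,\varphi(Wg)\le\frac{a(W)}{T^2}\,\mathbb E\,\varphi\Big(\sum_jg_jh_j\Big)\le a(W).$$

The bound $\mathbb E\,\varphi(Wg)\le a(W)$ also holds for $W=0$.

Next, $\langle\Sigma,\zeta(A)\rangle=\min_W\langle A,WW^\top\rangle+|\Sigma^{1/2}-W|^2$. Exchanging maximum and minimum,

$$\max_{A\in\mathcal A}\langle\Sigma,\zeta(A)\rangle\ge\min_W\mathbb E\big[\varphi(Wg)+|\Sigma^{1/2}g-Wg|^2\big]\ge\mathbb E\,e(\Sigma^{1/2}g).\qquad\square$$

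**Lemma 10.** *For every $k\ge1$, there is a rule that uses $2k$ samples, takes finitely many values in $\mathcal A$, and has error $O\big(\sqrt{\log(2n)/k}\big)$.*

*Proof.* Let $\mathcal P:=\{P\succ0:\operatorname{tr}P\le2\}$ and $\varepsilon_k:=2\sqrt{2\ln(n+1)/k}$. In the first two steps, $P$ is drawn from a finitely supported prior on $\mathcal P$. Given $P$, let $y_1,\dots,y_k$ be independent $\mathcal N(0,P)$ samples, and put $\bar P_t:=\mathbb E[P\mid y_1,\dots,y_t]$.

*Step 1: the posterior mean stabilizes.* The matrices $D_t:=(\bar P_t/2)\oplus(1-\operatorname{tr}\bar P_t/2)$ form a martingale of positive semidefinite matrices of trace one. Their entropy $\mathsf H(D):=-\operatorname{tr}D\ln D$ lies in $[0,\ln(n+1)]$. The martingale property and the quantum Pinsker inequality give

$$\mathbb E[\mathsf H(D_t)-\mathsf H(D_{t+1})]=\mathbb E\operatorname{tr}D_{t+1}(\ln D_{t+1}-\ln D_t)\ge\tfrac12\mathbb E\|D_{t+1}-D_t\|_{tr}^2.$$

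Summing over $t$, we find an index $t<k$ with $\mathbb E\|\bar P_{t+1}-\bar P_t\|_{tr}\le\varepsilon_k$.

*Step 2: a rule for this prior.* Let $g$ be a standard Gaussian independent of everything else. For $a\in[0,1]$, put

$$z_a:=\sqrt a\,y_{t+1}+\sqrt{1-a}\,\bar P_t^{1/2}g.$$

Given $P,y_1,\dots,y_t$, this vector is Gaussian with covariance $aP+(1-a)\bar P_t\succ0$. Hence

$$\frac d{da}\mathbb E\,e(z_a)=\mathbb E\big\langle\tfrac12\nabla^2e(z_a),P-\bar P_t\big\rangle=\mathbb E\big\langle\tfrac12\nabla^2e(z_a),\bar P_{t+1}-\bar P_t\big\rangle\le\varepsilon_k.$$

The second equality holds because $z_a$ is a function of $y_1,\dots,y_{t+1}$ and $g$.

Choose $A$ by Lemma 9 for $\Sigma=\bar P_t$. It depends only on $y_1,\dots,y_t$, so

$$\mathbb E\langle P,\zeta(A)\rangle=\mathbb E\langle\bar P_t,\zeta(A)\rangle\ge\mathbb E\,e(z_0)\ge\mathbb E\,e(P^{1/2}g)-\varepsilon_k.\tag{7}$$

*Step 3: removing the prior.* The measurable maps $(\mathbb R^n)^k\to\mathcal A$ form a weakly compact convex subset of $L^2$ of the standard Gaussian measure. Consider the payoff $\mathbb E\langle P,\zeta(A)\rangle-\mathbb E\,e(P^{1/2}g)$.

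The payoff is affine in the prior. It is concave in the map, since $\zeta$ is operator concave. It is norm-continuous in the map, since $\zeta$ is bounded and continuous and the sample laws have densities. Hence it is weakly upper semicontinuous. The minimax theorem (Sion, 1958) now gives a single map for which the outer inequality in (7) holds for every fixed $P\in\mathcal P$.

*Step 4: arbitrary covariance.* Let $P\succeq0$ be non-zero. Let $\hat t$ be the mean squared length of $k$ further samples, and put $b:=1/(2\hat t)$. By Chebyshev's inequality, $b\operatorname{tr}P\in[\frac13,1]$ with probability at least $1-8/k$.

Multiply $y_1,\dots,y_k$ by $\sqrt b$, add independent $\mathcal N(0,I/(kn))$ noise, and apply the map of Step 3. On the event above, the new covariance $bP+I/(kn)$ lies in $\mathcal P$. The noise does not decrease the mean of $e$, and it contributes at most $1/k$ to the inner product with $\zeta(A)$. Dividing by $b$ gives, conditionally on $\hat t$,

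$$\mathbb E\langle P,\zeta(A)\rangle\ge\mathbb E\,e(P^{1/2}g)-3(\varepsilon_k+1/k)\operatorname{tr}P.$$

Off that event, the loss is at most $\operatorname{tr}P$. Finally, rounding $A$ to a sufficiently fine finite net of $\mathcal A$ adds at most $1/k$ to the error. □

**Proof of Theorem 1.** By John's theorem, we may change coordinates so that $|x|\le\|x\|_{(1)}\le\sqrt m\,|x|$ and $|x|\le\|x\|_{(2)}\le\sqrt n\,|x|$. This does not affect the number of products. It follows that $T_1\le\sqrt m$, $T_2\le\sqrt n$ and $\Omega^*(G)\ge\|G\|_{op}/\sqrt{mn}$.

Use the rules of Lemma 10 with $k=O(\tau^{-6}\log(m+n))$. They take finitely many values, so only finitely many states $(Y_1,Y_2,s)$ can occur in a run, and we fix a rule for each.

For a maximizer $(u,v)$ of (2), Lemma 7 applies with $U=u/T_1$, $V=v/T_2$ and $R=mn$. A run has $O(\tau^{-4}\log^2(m+n))$ rounds of $O(pk)$ products each, which gives the stated count. □

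## C. Arithmetic Cost for Smooth Norms

**Lemma 11.** *Let both norms be $(\kappa,\Lambda)$-regular. Suppose that the assumptions of Lemma 7 hold for the Hessian rule, with $R=\kappa^2$. Then an atom of value at least $(1-\eta)\rho$ can be found, with probability at least $1-\delta$, using $O(r\eta^{-5}\log^2(m+n)\log(2\kappa)\log\frac1\delta)$ products. The remaining work consists of $\operatorname{poly}(r)\cdot\tilde O(\sqrt\kappa)$ vector operations and evaluations as in Theorem 2.*

*Proof.* We store $Y_i$ through the list of earlier points $w_i$. Multiplying a vector by $Y_i$ then takes $r$ Hessian-vector products for each earlier round.

Step 5 ensures that $\tau sI\preceq Y_i\preceq2\kappa sI$. Polynomials of degree $O(\sqrt{\kappa/\tau}\,\log(\kappa/\tau\varepsilon))$ therefore approximate $Y_i^{-1}$ and $Y_i^{-1/2}$ to relative error $\varepsilon$. The objective in step 2 has condition number $O(\kappa/\tau)$, so accelerated gradient descent solves it to relative error $\varepsilon$ in a similar number of steps.

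It remains to choose $\varepsilon$. Compare a computed round with the exact round that starts from the same state and the same $\Gamma$, in the normalization of Appendix A.

- Since $\|B\|_{op}\le\lambda$, the error in $\hat x_i$ is $O(p\varepsilon|\Gamma|)$ whenever $p\varepsilon\le1$.
- The exact $\hat x_i$ is Gaussian with $\mathbb E|\hat x_i|^2\ge\frac12$. Considering its direction of largest variance gives $\Pr[|\hat x_i|\le t]=O\big(t\sqrt{(m+n)r}\big)$.
- The proximal map is non-expansive, and its optimality condition gives $|\hat w_i|\ge|\hat x_i|/(1+\kappa)$.

So we can take $\varepsilon$ inverse polynomial in $(m+n)r\kappa\Lambda/\eta$ such that, with probability at least $0.9$, the computed points $\tilde w_i$ have two properties in every round of a run. First, $Q_i(\tilde w_i)+\tau I\succeq Q_i(w_i)$. Here we use that $Q_i$ is constant along rays and Lipschitz on the sphere. Second, the value of the recorded atom is within $\tau\rho$ of its exact value.

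The proof of Lemma 7 uses only two facts about the added matrix: it dominates $Q_i(w_i)$, and it equals a possible output of the rule plus $\tau I$. The lemma therefore applies to the process that follows the computed run and switches to exact steps in the first round where one of the two properties fails.

Consequently, a computed run finds value at least $(1-9\tau)\rho=(1-\eta)\rho$ with probability at least $0.8$. Independent repetition completes the proof. □

**Proof of Theorem 2.** By Lemma 8, the rule has error zero. Smoothness gives $h^\top Q_i(w)h\le S_i\psi_i(h)$. For a maximizer $(u,v)$ of (2), we may thus take $U=u/\sqrt{S_1}$ and $V=v/\sqrt{S_2}$. Regularity implies $S_i\le\kappa$ and $\psi_i\le\kappa|\cdot|^2$, so that $\rho\ge\|G\|_{op}/\kappa^2$. Now apply Lemma 11. □

## D. Optimality of the Approximation Factors

**Proof of Theorem 4.** Let $\|\cdot\|_*$ be the dual norm. Let $C$ be its cotype-2 constant, the least constant such that

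$$\sum_j\|y_j\|_*^2\le C^2\,\mathbb E\Big\|\sum_jg_jy_j\Big\|_*^2$$

for all finite families. The logarithmic bound on the $K$-convexity constant gives $T\le O(\log2n)\,C$ (Pisier, 1989). With $L:=\log_2(2n)$, it therefore suffices to prove that $\alpha\ge C/(1800L\sqrt q)$.

*Step 1: finding directions in which to hide an entry.* Choose a matrix $F_0$ with $\mathbb E\|F_0g\|_*^2=1$ whose columns $y_j$ satisfy $\sum_j\|y_j\|_*^2\ge C^2/2$. Pick orthonormal vectors $b_1,b_2,\dots$ greedily, each maximizing $\sigma_k:=\|F_0b_k\|_*$ orthogonally to its predecessors. The $\sigma_k$ are non-increasing, and at most $n$ of them are non-zero.

Split the $b_k$ into the blocks $2^i\le k<2^{i+1}$. The orthogonal projection onto block $i$ has Frobenius norm at most $2^{i/2}$, and $F_0$ has norm at most $\sigma_{2^i}$ on its range. Minkowski's inequality gives

$$C/\sqrt2\le\sum_i2^{i/2}\sigma_{2^i}\le L\max_k\sqrt k\,\sigma_k.$$

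Let $k$ attain this maximum, so that $\sigma_{\lceil k/2\rceil}\le\sqrt2\,\sigma_k$. Let $F$ have the $M\ge k/2$ columns $F_0b_j/\sigma_k$, for $\lceil k/2\rceil\le j\le k$. Then

$$\|F\mathbf e_j\|_*\ge1,\qquad\|Fz\|_*\le\sqrt2\,|z|,\qquad\mathbb E\|Fg\|_*\le\frac1{\sigma_k}\le\frac{2L\sqrt M}C.\tag{8}$$

*Step 2: the instance.* Let $\Gamma$ be an $M\times M$ standard Gaussian matrix, and let $(i,j)$ be a uniformly random pair of indices. Put

$$G:=F(\Gamma+t\,\mathbf e_i\mathbf e_j^\top)F^\top,\qquad t:=\tfrac1{10}\sqrt{M/q},\qquad\nu:=60L\sqrt M/C.$$

Chevet's inequality (Gordon, 1985) states that, for a bounded set $\mathcal K$,

$$\mathbb E\sup_{a,b\in\mathcal K}a^\top\Gamma b\le2\sup_{a\in\mathcal K}|a|\cdot\mathbb E\sup_{a\in\mathcal K}\langle g,a\rangle .$$

Apply it to the image of the unit ball under $F^\top$. By (8), $\mathbb E\,\Omega^*(F\Gamma F^\top)\le\nu/10$. So, with probability at least $0.9$,

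$$\Omega^*(F\Gamma F^\top)\le\nu\qquad\text{and hence}\qquad\Omega^*(G)\ge t-\nu.$$

Also $\nu\ge30\,\mathbb E\|Fg\|_*\ge30\,\mathbb E|g_1|>2$.

*Step 3: the entry is not found.* Replace any output outside $\mathcal D$ by zero, and put $X':=F^\top XF$. Then $|X'|\le2$. In the null experiment $t=0$, the output is independent of $(i,j)$. There $\mathbb E|X'_{ij}|\le2/M$, so $|X'_{ij}|\le20/M$ with probability at least $0.9$.

The $q$ products can be simulated by at most $qM$ adaptive linear measurements of $\Gamma+t\,\mathbf e_i\mathbf e_j^\top$. We may take their coefficient matrices $E_l$ to be orthonormal. By the chain rule, the relative entropy of the null transcript with respect to the planted one, averaged over $(i,j)$, is

$$\frac{t^2}2\,\mathbb E_{\rm null}\sum_l(E_l)_{ij}^2\le\frac{t^2q}{2M}=\frac1{200}.$$

By Pinsker's inequality, $|X'_{ij}|\le20/M$ holds with probability at least $0.85$ in the planted experiment.

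Thus, with positive probability, this event, the event of Step 2 and the success of the algorithm all occur. In that case

$$\frac{t-\nu}\alpha\le\langle G,X\rangle\le\nu+\frac{20t}M\le2\nu.$$

Since $\alpha\ge1$, we conclude that $\alpha\ge t/(3\nu)=C/(1800L\sqrt q)$. □

**Proof of Theorem 5.** For small $\mu>0$, let $\omega$ be an even $C^\infty$ function with $\omega(0)=0$ and $0\le\omega''\le2$, such that $\omega''=2$ on $[-\mu,\mu]$ and $\omega''=0$ outside $[-2\mu,2\mu]$. On $[-1,1]$, both $\omega$ and $|\omega'|$ are at most $4\mu$.

Let $b_i:=\min\{1,(1+\eta/2)/S_i\}$. For a unit vector $z$, define

$$\psi_i(x):=|x|^2-(1-b_i)\Big(\langle z,x\rangle^2-|x|^2\,\omega(t)\Big),\qquad t:=\frac{\langle z,x\rangle}{|x|}.$$

If $b_i=1$, this is the squared Euclidean norm. In general, at $|x|=1$ we have $\nabla t=z-tx$, and $\omega''(t)$ vanishes unless $|t|\le2\mu$. Therefore

$$\tfrac12\nabla^2\psi_i(x)=I-(1-b_i)\big(1-\tfrac12\omega''(t)\big)zz^\top+O(\mu)$$

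in operator norm, with a universal constant. Also $\psi_i\ge b_i|\cdot|^2$ and $\psi_i(z)\le b_i+4\mu$.

Take $\mu$ small in terms of $\eta,S_1,S_2$. Then $\psi_i$ is convex, even and 2-homogeneous, so it is a squared norm. If $b_i<1$, its smoothness constant is at most $(1+O(\mu))/b_i\le S_i$. Moreover $\psi_i(z)\le(1+\eta)/S_i$, which gives

$$\Omega^*(I)\ge\sqrt{S_1S_2}/(1+\eta).$$

On the open cone $|\langle z,x\rangle|<\mu|x|$, both $\psi_i$ equal $|x|^2$. Every query in this cone receives the Euclidean answer. This includes linear maximization in a direction $y$, because the gradient at $y/|y|$ is parallel to $y$.

Run the algorithm on the Euclidean norms, and draw $z$ uniformly and independently. Each non-zero query or output vector leaves the cone with probability at most $2e^{-\mu^2n/2}$. For $c=\mu^2/4$ and large $n$, none of them leaves it with probability at least $0.9$.

In that case the run on $\psi_1,\psi_2$ is identical, and a feasible output has $u^\top v\le|u||v|\le1$. Averaging gives a fixed $z$ with the same failure probability. □

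## E. The Noncommutative Relaxation

**Proof of Theorem 6.** Put $\eta':=\eta/3$, $q:=\lceil2\ln(2d)/\eta'\rceil$ and $r:=\lceil2q/\eta'\rceil$. We regard a family $W=(W_1,\dots,W_r)$ of $d\times d$ matrices as a real matrix with $r$ columns. On both sides we use

$$\psi(W):=d\,\|M(W)\|_q,\qquad M(W):=\sum_j\bar W_j^2,\qquad\bar W_j:=\begin{pmatrix}0&W_j\\W_j^*&0\end{pmatrix},$$

where $\|\cdot\|_q$ is the Schatten norm. A family is feasible exactly when $M(W)\preceq I$. In particular, $\psi(W)\le1$ implies that $\sqrt d\,W$ is feasible.

*Regularity.* The function $\sqrt{\psi/d}$ is the Schatten $2q$-norm of the direct sum of the block row and the block column formed by the $W_j$. So it is a norm, with smoothness constant at most $2q-1$. Since $\operatorname{tr}M(W)=2|W|^2$, we have $|W|^2\le\psi(W)\le2d|W|^2$. We may thus take $\kappa=4qd$.

The polynomial $\operatorname{tr}M(W)^q$ has degree $2q$ and is at least $d^{-q}$ on the unit sphere. Hence $\Lambda\le(2dr)^{O(q)}$, and $\log\Lambda$ is polynomial in $1/\eta$ and $\log 2d$. Values, gradients and Hessian-vector products take $\operatorname{poly}(q,r)\,d^3$ operations.

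*The Hessian rule.* Let $(U_k)$ be any feasible family. Since $Q(W)$ is constant along rays, we may assume that $M:=M(W)$ satisfies $\operatorname{tr}M^q=1$. Then $M\preceq I$.

Replacing $W_j$ by $W_j+tU_k$ changes $M$ to

$$M_t=M+t\Delta_{jk}+t^2\bar U_k^2,\qquad\Delta_{jk}:=\bar W_j\bar U_k+\bar U_k\bar W_j.$$

In an eigenbasis of $M$, the inequality $x^ay^b+x^by^a\le x^{a+b}+y^{a+b}$ shows that $\operatorname{tr}M^a\Delta M^b\Delta\le\operatorname{tr}M^{a+b}\Delta^2$ for Hermitian $\Delta$. Together with the concavity of the $q$-th root, this gives

$$\frac{d^2}{dt^2}\Big|_{t=0}\|M_t\|_q\le2\operatorname{tr}M^{q-1}\bar U_k^2+(q-1)\operatorname{tr}M^{q-2}\Delta_{jk}^2.$$

Furthermore,

$$\sum_{j,k}\Delta_{jk}^2\preceq2\sum_{j,k}\big(\bar W_j\bar U_k^2\bar W_j+\bar U_k\bar W_j^2\bar U_k\big)\preceq4I.$$

By Hölder's inequality, both $\operatorname{tr}M^{q-1}$ and $\operatorname{tr}M^{q-2}$ are at most $(2d)^{2/q}$. Summing over $j$ and $k$ in (5), we obtain

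$$\operatorname{tr}U^\top Q(W)U\le d\,(2d)^{2/q}\Big(1+\frac{2q}r\Big)\le d\,e^{2\eta'}.$$

*Conclusion.* Feasible families satisfy $|U|^2\le d$. Optimal families divided by $\sqrt d\,e^{\eta'}$ therefore meet the assumptions of Lemma 7, with $\rho=\operatorname{SDP}(G)/(d\,e^{2\eta'})$.

A single matrix of Frobenius norm one is feasible. So $\operatorname{SDP}(G)\ge\|G\|_{op}$, and hence $\rho\ge\|G\|_{op}/\kappa^2$.

Apply Lemma 11 with accuracy $\eta'$, and multiply both returned factors by $\sqrt d$. The resulting families are feasible, and their value is at least

$$(1-\eta')e^{-2\eta'}\operatorname{SDP}(G)\ge(1-\eta)\operatorname{SDP}(G).$$

The work consists of $\tilde O(1)$ products and $\tilde O(\sqrt d)$ evaluations of cost $\tilde O(d^3)$ each. □
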